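# Provable Limits of Causal Reinforcement Learning with an Unknown Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data can replace costly online trials in reinforcement learning, even when an unobserved confounder drives the logged actions, provided that actions operate through an observed intermediate state. For linear models of this kind, Wang, Yang, and Wang (2020) state a regret bound of order $\Delta\sqrt{d^3H^3T}$, where the information gain $\Delta$ shrinks as the observational data grow. In ordinary linear models, the factor $d^3$ has been reduced to $d^2$. We ask whether the same is possible here.

Two obstacles arise. (a) Their adjusted features depend on how the behavior policy reacts to the confounder, which the data do not record. (b) Reweighting avoids these features, but calls for density ratios on an arbitrarily large space of intermediate states.

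We show that the answer depends on what the agent is told. If it knows the law of the confounder but not the behavior policy, then $d^3$ cannot be replaced by any smaller power, even with two steps, strong positivity, and uniform coverage. More precisely, we prove a lower bound of $d^{-o(1)}\Delta\sqrt{d^2JT}$, where $J\le d/4$ bounds the mutual information between the logged action and the confounder. A balancing algorithm matches it up to $d^{o(1)}$ and logarithmic factors. If the adjusted features are supplied, $d^2$ suffices.

## 1 Introduction

In personalized medicine, records of past treatments are plentiful while trials are expensive. The records are confounded whenever a doctor acts on a symptom that is not written down. If the treatment works only through a measured quantity, such as the concentration of a drug in the blood, the frontdoor adjustment (Pearl, 2009) still identifies its effect.

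Wang, Yang, and Wang (2020) bring this idea to reinforcement learning (RL) with linear function approximation. For their algorithm DOVI$^+$, they state the regret bound $\widetilde O(\Delta\sqrt{d^3H^3T})$. Here $d$ is the feature dimension, $H$ is the horizon, $T$ is the number of online steps, and $\Delta$ measures what online interaction adds to the observational data. They allow either of two kinds of prior knowledge, namely the law of the confounder or the adjusted features. These are not interchangeable, for two reasons.

- The adjusted feature is an average over the confounder *given the logged action*. To compute it, one must know how doctors respond to the unrecorded symptom. Knowing how common the symptom is does not suffice.

- One could instead reweight the records so that the intermediate state is independent of the action. However, the linear model places no smoothness or size restriction on the intermediate state, so the correct weights cannot be estimated pointwise.

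**Contribution.** We determine the exponent of $d$ under the first kind of knowledge and separate it from the second.

- We construct instances on which every algorithm that does not know the behavior policy has regret at least $d^{-o(1)}\Delta\sqrt{d^2JT}$ (Theorem 3.3). Taking $J\asymp d$ shows that $d^3$ is necessary. The causal effect is identified on these instances, and the outcome model has only three coefficients.

- Under positivity and coverage, we give an algorithm that attains the $d^3$ bound for every horizon without the adjusted features (Theorem 4.2). It matches the lower bound for every $J$. When the adjusted features are supplied, the same planning rule attains $d^2$.

We do not settle the dependence on $H$ or remove the factor $d^{o(1)}$. Our algorithm is not computationally efficient.

**Related Work.** The closest work is Wang, Yang, and Wang (2020), which contains no lower bound. Their factor $d^3$ comes from the covering argument of Jin et al. (2020). For linear MDPs, it is reduced to $d^2$ by Zanette et al. (2020), whose planning rule we use, and with an efficient algorithm by He et al. (2023). Lower bounds for online learning with offline data appear in Wagenmaker and Pacchiano (2023), Vijayan et al. (2026), and Chandak et al. (2026), and under environment shift in Zhang and Sinclair (2026). The offline features are known in all these models. For linear bandits with known features, the confidence sets of Abbasi-Yadkori et al. (2011) already give $d^2$, so our lower bound needs a different source of hardness.

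A second line of work concerns estimation from confounded data. Shi et al. (2022) evaluate policies through a mediator, given sufficiently accurate estimates of nuisance functions. Kausik et al. (2022) prove lower bounds that come from a failure of identification. Robins and Ritov (1997) and Zeng et al. (2024) show that an identified effect can be hard to estimate when the outcome model is very large. We borrow the method of moment matching from the latter and from Wu and Yang (2016). In our construction, the outcome model is small and the behavior policy creates the complexity. We know of no earlier lower bound of this kind for the frontdoor model.

Our upper bound uses balancing weights (Athey et al., 2018; Hirshberg and Wager, 2021). Bennett and Kallus (2019) balance latent confounders using their conditional law given the observations, which is exactly what our agent lacks. We construct the weights by defensive forecasting (Vovk et al., 2005), and introduce mutual information by a change of measure, as in Russo and Zou (2016).

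## 2 Confounded Reinforcement Learning

**Frontdoor Model.** All spaces are finite, and no bound depends on their sizes. At step $h\in[H]$, an unobserved confounder $w_h\sim\tilde P_h(\cdot|s_h)$ is drawn. The action $a_h$ yields the reward $r_h(s_h,a_h)\in[0,1]$ and the intermediate state $m_h\sim\breve P_h(\cdot|s_h,a_h)$. The next state is $s_{h+1}\sim P_h(\cdot|s_h,m_h,w_h)$.

The observational data are $n$ independent and identically distributed episodes with $a_h\sim\nu_h(\cdot|s_h,w_h)$, in which everything except the confounders is recorded. The agent then plays $K$ online episodes, and $T=HK$. In episode $k$, it sees an arbitrary initial state $s_1^k$ and follows a policy $\pi^k$ that does not use the confounders. With $V^*$ the optimal value among such policies,
$$\mathrm{Regret}(T)=\sum_{k=1}^K\bigl(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\bigr).$$
The letter $C$ denotes absolute constants that may change from line to line.

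**Assumption 2.1 (Linear Model).** We have
$$P_h(s'|s,m,w)=\rho_h(s,m,w)^\top\mu_h(s'),\quad \breve P_h(m|s,a)=\gamma_h(s,a)^\top\bar\mu_h(m),\quad r_h=\gamma_h^\top\theta_h .$$
The features $\rho_h,\gamma_h\in\mathbb R^d$ have norm at most one. Each of $\sum_i\|\mu_{i,h}\|_1^2$, $\sum_i\|\bar\mu_{i,h}\|_1^2$, and $\|\theta_h\|^2$ is at most $d$. The feature $\psi_h(m)=\mathbb E_{w\sim\tilde P_h(\cdot|s)}[\rho_h(s,m,w)]$ does not depend on $s$.

Only the last sentence is added to the model of Wang, Yang, and Wang. It ensures that the action-value function is linear in $\gamma_h$, which their second regression relies on. We write $d_\rho\le d$ for the largest dimension of the span of $\rho_h$ over $h$.

The agent knows $\gamma_h$, $\rho_h$, and $\tilde P_h$, and hence $\psi_h$. Unless stated otherwise, it knows neither $\nu_h$ nor the frontdoor-adjusted feature
$$\phi_h(s,a,m)=\mathbb E_\nu[\rho_h(s,m,w_h)\mid s_h=s,\ a_h=a].$$
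Here $\mathbb E_\nu$ refers to the observational law. Let $\Sigma_{1,h}=\mathbb E_\nu[\psi_h\psi_h^\top]$ and $\Sigma_{2,h}=\mathbb E_\nu[\gamma_h\gamma_h^\top]$.

**Assumption 2.2 (Observational Data).** There are a known action $a_0$ and known numbers $\kappa\ge1$, $\ell\ge d$, and $J\in[0,\infty]$ such that, for all $h,s,a,m$:

- (Positivity) $\mathbb P_\nu(a_h=a_0|s_h=s)\ge1/\kappa$ and $\breve P_h(m|s,a_0)/\kappa\le\breve P_h(m|s,a)\le\kappa\breve P_h(m|s,a_0)$.
- (Coverage) $\psi_h(m)\psi_h(m)^\top\preceq\ell\,\Sigma_{1,h}$ and $\gamma_h(s,a)\gamma_h(s,a)^\top\preceq\ell\,\Sigma_{2,h}$.
- (Confounding) The observational mutual information satisfies $I(w_h;a_h|s_h)\le J$.

The last condition is empty when $J=\infty$.

**Information Gain.** Let $x_{1,h}^k=\psi_h(m_h^k)$ and $x_{2,h}^k=\gamma_h(s_h^k,a_h^k)$ be the online features. For $c\in\{1,2\}$, set
$$\Lambda_{c,h}^k=I+n\Sigma_{c,h}+\sum_{\tau<k}x_{c,h}^\tau(x_{c,h}^\tau)^\top,\qquad \Delta=\frac1{\sqrt{dH^2}}\sum_{h=1}^H\sum_{c=1}^2\Bigl(\log\frac{\det\Lambda_{c,h}^{K+1}}{\det\Lambda_{c,h}^1}\Bigr)^{1/2}.$$
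Define $\Delta^\phi$ in the same way, with $\mathbb E_\nu[\phi_h\phi_h^\top]$ in place of $\Sigma_{1,h}$. The quantity $\Delta_{1,H}+\Delta_{2,H}$ of Wang, Yang, and Wang is $\Delta^\phi$ with sample sums in place of expectations. By Lemma C.1, the two agree up to a logarithmic factor with high probability.

Averaging $\phi_h$ over the logged action gives $\psi_h$. Jensen's inequality and positivity therefore give $\mathbb E_\nu[\phi_h\phi_h^\top]\succeq\Sigma_{1,h}/\kappa^2$. Since $\log\det(I+tX)\le t\log\det(I+X)$ for $t\ge1$ and $X\succeq0$, we obtain
$$\Delta^\phi\le\kappa\Delta.\tag{2.1}$$

**Why is Positivity Needed?** Without it, no bound proportional to the information gain is possible for an agent that lacks $\phi_h$. Take $H=2$, $d=4$, $m=a\in\{0,1\}$, and a uniform sign $w$. The only reward is $(1+y)/2$ at the second state $y\in\{\pm1\}$. For an unknown sign $\xi$ and $\varepsilon=1/(8\sqrt K)$, let
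$$\rho=\bigl(1,\,m(\varepsilon+w/2)\bigr)/\sqrt2,\qquad \mathbb E[y|m,w]=\xi m(\varepsilon+w/2),\qquad \nu(1|w)=\tfrac12\bigl(1+(\xi/2-2\varepsilon)w\bigr).$$
For both signs, the logged action is uniform and $\mathbb E_\nu[y|a]=a/4$, so the data say nothing about $\xi$. What remains is a two-armed bandit with gap $\varepsilon/2$ and regret $\Omega(\sqrt K)$. Yet $\Delta$ and $\Delta^\phi$ are $O(\sqrt{K/n})$. Assumption 2.2 rules out such failures of identification.

## 3 Construction and Theory for the Lower Bound

In this section, we build instances that satisfy both assumptions with favorable constants, and then bound the regret on them from below.

### 3.1 Construction

Fix integers $d\ge20$, $1\le J\le d/4$, and $n\ge d^4$. Set
$$D=\lfloor d/4\rfloor,\qquad R=\lceil\sqrt{\log d}\rceil+1,\qquad U=\lceil nd^{2/R}/(DJ)\rceil .$$
Let $\mathcal X$ consist of $R$ equally spaced points from $-1/8$ to $1/8$, and let $p(x,z)=1/2+x+z$.

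**Lemma 3.1 (Masking Table).** There are an absolute constant $C_0\ge1$ and a function $f:\mathcal X^2\to[-C_0^R,C_0^R]$ such that

1. $R^{-1}\sum_xf(x,z)=1$ for every $z\in\mathcal X$, and
2. $\sum_zp(x,z)f(x,z)q(z)=0$ for every $x\in\mathcal X$ and every polynomial $q$ of degree at most $R-2$.

*Proof.* The proof is in §B.1. ∎

Set $\varepsilon=1/(14RC_0^R\sqrt U)$. An instance is indexed by a sign $\xi$ and an array $Z\in\mathcal X^{D\times J\times U}$.

**Environment.** We take $H=2$, the state space $\{\pm1\}$, and a fixed initial state. The first step does not depend on the state.

- The confounder consists of independent uniform signs $w_0$ and $w_{ju}$, where $(j,u)\in[J]\times[U]$.
- There are two *main* actions $a_+,a_-$ with reward one. There are also *side* actions $(i,x)\in[D]\times\mathcal X^J$ with reward zero.
- The intermediate state is $m=(j,u,\sigma)$. The pair $(j,u)$ is uniform. The bit $\sigma$ equals one with probability $3/4$ under $a_+$, $1/4$ under $a_-$, and $p(x_j,Z_{iju})$ under $(i,x)$.
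- The next state $y\in\{\pm1\}$ has mean $\mathbb E[y|m,w]=\sigma(\xi\varepsilon+w_0+w_{ju})/4$.

At the second step, every action earns $(1+y)/2$ and leads to a fixed intermediate state and a fixed final state. The behavior policy plays $a_+$ there.

**Behavior Policy.** For $(i,j)\in[D]\times[J]$ and $z\in\mathcal X$, let $S_{ijz}$ be the sum of $w_{ju}$ over the $N_{ijz}$ indices $u$ with $Z_{iju}=z$. Define
$$\chi_{ijz}=N_{ijz}\,\mathrm{sign}(S_{ijz})/\mathbb E|S_{ijz}|,$$
where $\mathrm{sign}(0)=0$, and $\chi_{ijz}=0$ if $N_{ijz}=0$. With probability $(1-\xi\varepsilon w_0)/2$, the behavior policy picks a uniform main action. Otherwise, it picks $i$ uniformly and draws $x_1,\dots,x_J$ independently given $(i,w)$, with
$$\mathbb P(x_j=x\mid i,w)=\frac1R\Bigl(1+2\xi\varepsilon\sum_{z\in\mathcal X}\bigl(f(x,z)-1\bigr)\chi_{ijz}\Bigr).\tag{3.1}$$

**Proposition 3.2 (Hard Instances).** Every instance satisfies Assumptions 2.1 and 2.2 with $d_\rho\le3$, $\kappa=4$, $\ell=2d$, and the given $J$. The known objects $\gamma,\rho,\tilde P$ and the marginal law of the logged action do not depend on $(\xi,Z)$. Moreover,
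$$\mathbb E_\nu[y\mid a_\pm,m]=0,\qquad \mathbb E_\nu[y\mid (i,x),m]=\sigma\xi\varepsilon f(x_j,Z_{iju})/2.\tag{3.2}$$

*Proof.* The proof is in §A.1. ∎

### 3.2 Theory

**Theorem 3.3 (Regret with Unknown Behavior Policy).** Let $d\ge20$, $1\le J\le d/4$, $n\ge d^4$, and $1\le K\le n/(dJ)$ be integers. For every algorithm that is given $\gamma,\rho,\tilde P$ and the observational data, some instance of §3.1 satisfies both
$$\mathbb E[\mathrm{Regret}(T)]\ge e^{-C\sqrt{\log d}}\cdot K\sqrt{dJ/n}\tag{3.3}$$
and
$$\mathbb E[\mathrm{Regret}(T)]\ge e^{-C\sqrt{\log d}}\cdot\mathbb E[\Delta]\cdot\sqrt{d^2JH^3T}.\tag{3.4}$$
The bound (3.4) also holds with $\Delta^\phi$ in place of $\Delta$.

*Proof.* The proof is in §A.2. ∎

Take $J=\lfloor d/4\rfloor$, $n=d^5$, and $K=d^3$, so that all logarithmic factors are $O(\log d)$. Then (3.4) excludes the guarantee $\widetilde O(\Delta\sqrt{d^{3-c}H^3T})$ for every $c>0$.

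**Interpretation: An Exchange Rate.** An agent that is given $\phi$ faces a regression with three coefficients, and estimates $\xi\varepsilon$ to accuracy $\widetilde O(n^{-1/2})$. Without $\phi$, it cannot reliably determine even the sign of $\xi\varepsilon$, although $\varepsilon=d^{1-o(1)}n^{-1/2}$ when $J\asymp d$. On these instances, not knowing the behavior policy divides the effective sample size by $d^{2-o(1)}$.

## 4 Algorithm and Theory for Unknown Behavior Policy

In this section, we show that Theorem 3.3 is nearly sharp. Put
$$\iota=\log(2\kappa dnT),\qquad \zeta=1/(10nT^2),\qquad J_*=\min\{J,d\}+d_\rho .$$

### 4.1 Algorithm

The algorithm regresses on $\psi$ instead of $\phi$, and removes the resulting bias by weights. We construct the weights for a fixed step and omit $h$.

**Discretization.** For each state $s$, choose at most $(3n)^d$ representative actions such that every action $a$ has a representative $\bar a$ with
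$$n\bigl(\gamma(s,a)-\gamma(s,\bar a)\bigr)\in\mathrm{conv}\{\pm\gamma(s',a'):s',a'\}.\tag{4.1}$$
Next, consider the pairs $(v,\omega)$ with $|v^\top\psi|\le\sqrt\ell$ and $0\le\rho^\top\omega\le1$ everywhere. Choose a subset $\mathcal N$ that approximates both functions $v^\top\psi$ and $\rho^\top\omega$ within $1/n$ in the supremum norm. For $\ell\le n$, we may take $\log|\mathcal N|\le Cd_\rho\iota$. Both choices are possible by the volume bound for nets in a normed space.

Each $(s,w,v,\omega)$ with $(v,\omega)\in\mathcal N$ defines a test function
$$F(m)=v^\top\psi(m)\cdot\bigl(\rho(s,m,w)-\psi(m)\bigr)^\top\omega .$$
It satisfies $|F|\le|v^\top\psi|\le\sqrt\ell$, and its average over $w\sim\tilde P(\cdot|s)$ is zero.

**Balancing Weights.** Reserve $\lceil n/2\rceil$ episodes for regression. From the others, form $N=\lfloor n/(2B)\rfloor$ blocks of size $B=\lceil8\ell\log(2dn/\zeta)\rceil$. Write $\gamma_j=\gamma(s_j,a_j)$, and let $\Gamma_t$ be the sum of $\gamma_j\gamma_j^\top$ over block $t$, with pseudoinverse $\Gamma_t^+$. Set $\eta=\kappa^{-1}\sqrt{\iota J_*/N}$.

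For each pair $(s,\bar a)$, start from $W_0(F)=1$ and perform the following for $t=1,\dots,N$.

1. Let $\bar F_t(m)$ be the average of $W_{t-1}(F)F(m)$ over $w\sim\tilde P(\cdot|s)$ and uniform $(v,\omega)\in\mathcal N$. Set $b_t(m)=1/\kappa$ if $\bar F_t(m)>0$, and $b_t(m)=\kappa$ otherwise.
2. For $j$ in block $t$, set $\alpha_j=\gamma(s,\bar a)^\top\Gamma_t^+\gamma_j$ and $\alpha_j^0=\gamma(s,a_0)^\top\Gamma_t^+\gamma_j$.
3. Set $G_t(F)=\sum_j\bigl(\alpha_jb_t(m_j)-\alpha_j^0\bigr)F(m_j)$ and $W_t(F)=W_{t-1}(F)\bigl(1+\eta G_t(F)\bigr)$.

Output $b(s,\bar a,m)=N^{-1}\sum_tb_t(m)\in[1/\kappa,\kappa]$. A reserved transition $(s_i,a_i,m_i,s_i')$ receives the weight $b_i=b(s_i,\bar a_i,m_i)$. We write $\psi_i=\psi(m_i)$ and $\omega_V=\sum_{s'}\mu(s')V(s')$.

**Proposition 4.1 (Balance).** Suppose that Assumptions 2.1 and 2.2 hold and $n\ge C\ell^3d\iota^2$. Let $\mathcal V$ be a fixed class of $[0,1]$-valued functions with $\log|\mathcal V|=O(d\iota)$. With probability at least $1-5\zeta$, we have $\sum_ib_i\psi_i\psi_i^\top\succeq n\Sigma_1/(4\kappa)$ and
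$$\sum_ib_i\,v^\top\psi_i\,\bigl(V(s_i')-\psi_i^\top\omega_V\bigr)\le C\kappa\iota\sqrt{\ell J_*n}$$
for all $V\in\mathcal V$ and all $v$ with $v^\top\Sigma_1v\le1$.

*Proof.* The proof is in §B.2. ∎

**Optimistic Planning.** Parameters $\omega_{1,h},\omega_{2,h}$ of norm at most $2H\sqrt d$ define
$$V_{h+1/2}=[\psi_h^\top\omega_{1,h}],\qquad Q_h=[\gamma_h^\top\omega_{2,h}],\qquad V_h=\max_aQ_h(\cdot,a),\qquad V_{H+1}=0,$$
where $[\cdot]$ clips to $[0,H]$. Before episode $k$, each choice of parameters gives two ridge regressions at every step, both with penalty $\|\omega\|^2$.

- The first regresses $V_{h+1}(s_{h+1})$ on $\psi_h(m_h)$. It uses the reserved episodes with weights $b_i$ and the past online episodes with weight one.
- The second regresses $r_h+V_{h+1/2}(m_h)$ on $\gamma_h(s_h,a_h)$. It uses all available episodes with weight one.

Let $\hat\omega_{c,h}$ be the solutions and $\hat\Lambda^k_{c,h}$ the regularized Gram matrices. The agent maximizes $V_1(s_1^k)$ subject to
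$$\|\omega_{c,h}-\hat\omega_{c,h}\|_{\hat\Lambda^k_{c,h}}\le\beta\quad\text{for all }c,h,$$
and acts greedily with respect to $Q_h$. It acts arbitrarily if no parameters are feasible. When $\phi_h$ is supplied, the first regression instead uses all observational episodes with feature $\phi_h$ and weight one.

### 4.2 Theory

**Theorem 4.2 (Regret of Balanced Optimism).** Let Assumption 2.1 hold.

(a) Suppose that Assumption 2.2 holds and $n\ge C\ell^3d\iota^2$. With $\beta=C\kappa^{3/2}\iota H\sqrt{\ell J_*}$ and no knowledge of $\nu$ or $\phi$,
$$\mathbb E[\mathrm{Regret}(T)]\le C\kappa^2\iota\cdot\mathbb E[\Delta]\cdot\sqrt{\ell dJ_*H^3T}+1/n .$$

(b) Suppose that $\phi$ is supplied, and set $\kappa=1$ in $\iota$. With $\beta=CH\sqrt{d\iota}$,
$$\mathbb E[\mathrm{Regret}(T)]\le C\iota\cdot\mathbb E[\Delta^\phi]\cdot\sqrt{d^2H^3T}+1/n .$$

*Proof.* The proof is in §A.3. ∎

Since $J_*\le2d$, part (a) gives $\widetilde O(\Delta\sqrt{d^3H^3T})$ whenever $\kappa=O(1)$ and $\ell=O(d)$, however strong the confounding is. Its information gain is $\Delta$, which may exceed $\Delta^\phi$. On the instances of §3, we have $\ell dJ_*\le8d^2J$, so part (a) matches (3.4) for every $J$. Part (b) adapts Zanette et al. (2020), and shows that the third power of $d$ is due to the unknown behavior policy.

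## 5 Mechanism of Hiding the Causal Effect

We explain informally why the rate involves the product $dJ$.

The factor $d$ comes from the intermediate state. The data are spread over about $d$ types of side actions. If there are somewhat more than $n/d$ intermediate states, each type meets each intermediate state only a few times. The agent then sees only low-degree moments of the corresponding probabilities, and the masking table is orthogonal to those moments.

The factor $J$ comes from the confounder. By reacting to a majority of $U$ hidden signs, the behavior policy shifts the conditional mean of each by about $U^{-1/2}$, at the cost of about one bit. With $J$ bits it shifts $JU$ signs. Setting $JU\approx n/d$ gives a shift of $\sqrt{dJ/n}$.

The two devices enter the law of the intermediate state through the sum $x_j+Z_{iju}$, so their dimensions add while their costs multiply. The algorithm meets the same two factors. It spends about $\ell$ episodes to imitate one draw from $\breve P(\cdot|s,a)$, and its bias after $N$ such draws is about $\sqrt{J_*/N}$.

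## A Proof of Main Result

### A.1 Proof of Proposition 3.2

**Behavior Policy.** A sum $S$ of $N$ independent signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{N/3}$. Together with symmetry, this gives
$$|\chi_{ijz}|\le\sqrt{3U},\qquad\mathbb E\chi_{ijz}=0,\qquad\mathbb E[w_{ju}\chi_{ijz}]=\mathbf 1\{Z_{iju}=z\}.$$
The perturbation in (3.1) is therefore at most $4\varepsilon RC_0^R\sqrt{3U}\le1/2$ in absolute value. It sums to zero over $x$ by Lemma 3.1, so (3.1) is a probability distribution. It also has mean zero over $w$. Hence, each main action has marginal probability $1/4$, and the side actions share the remaining mass equally.

The ratio $\nu(a|w)/\mathbb P_\nu(a)$ equals $1-\xi\varepsilon w_0$ for a main action. For a side action, it is $1+\xi\varepsilon w_0$ times the $J$ parenthesized factors in (3.1). The ratio is at most $(3/2)^{J+1}\le e^J$, so $I(w;a)\le J$.

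The factors have mean one and involve disjoint coordinates of $w$. Bayes' rule then gives
$$\mathbb E_\nu[w_0+w_{ju}\mid a_\pm]=-\xi\varepsilon,\qquad \mathbb E_\nu[w_0+w_{ju}\mid (i,x)]=\xi\varepsilon+2\xi\varepsilon\bigl(f(x_j,Z_{iju})-1\bigr).$$
Since $m$ is independent of $w$ given $a$, we obtain (3.2).

**Linearity.** All features are padded with zeros to dimension $d$. At the first step, take
$$\rho=\frac1{\sqrt3}\Bigl(1,\ \sigma,\ \frac{\sigma(w_0+w_{ju})}2\Bigr),\qquad\mu(y)=\frac{\sqrt3}2\Bigl(1,\ \frac{y\xi\varepsilon}4,\ \frac y2\Bigr).$$
Then $\sum_i\|\mu_i\|_1^2\le4$ and $\psi=(1,\sigma,0)/\sqrt3$.

For a side action, take $\gamma(i,x)=(e_i/\sqrt2,\ x/\sqrt{2J})$. The coordinates of $\bar\mu(j,u,\sigma)$ indexed by $i\in[D]$ and $j'\in[J]$ are, respectively,
$$\frac{\sqrt2}{JU}\Bigl(\frac12+(2\sigma-1)Z_{iju}\Bigr)\qquad\text{and}\qquad\frac{\sqrt{2J}}{JU}(2\sigma-1)\mathbf 1\{j=j'\}.$$
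Give each main action its own additional basis vector. Then the reward is linear, and $\sum_i\|\bar\mu_i\|_1^2=2D+8+2\le d$. At the second step, let $\gamma$ be the indicator vector of the state and let $\rho=e_1$.

**Positivity and Coverage.** Positivity holds with $a_0=a_+$ and $\kappa=4$, because all probabilities of $\sigma$ lie in $[1/4,3/4]$.

Call $x^\top\Sigma^+x$ the *leverage* of a feature $x$, where $\Sigma$ is its observational second moment. Every feature value has positive probability, so coverage amounts to a bound on the leverages. The matrix $\Sigma_{2,1}$ is diagonal, and the uniform law on $\mathcal X$ has variance at least $(1/8)^2/3$. A side action thus has leverage at most $2D+6J\le2d$.

Every other feature has leverage at most $8$. Indeed, it is linearly independent of the other feature values in its regression, and it has probability at least $1/8$. ∎

### A.2 Proof of Theorem 3.3

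Draw the entries of $Z$ independently and uniformly from $\mathcal X$. We show that the agent cannot distinguish the two values of $\xi$.

**Step 1: Online Access to $Z$.** For each $i\in[D]$, generate in advance a list of $K$ independent triples $(j,u,\sigma')$, with $(j,u)$ uniform and $\sigma'\sim\mathrm{Bernoulli}(1/2+2Z_{iju})$. When the agent plays $(i,x)$, read the next triple from list $i$. With probability $1/2$, set $\sigma=\sigma'$, and otherwise draw $\sigma\sim\mathrm{Bernoulli}(1/2+2x_j)$. This produces the correct law of $m$. Given the lists, the online interaction does not depend on $Z$.

Let $\mathbb P_\xi$ be the joint law of the observational data, the lists, and the online history, averaged over $Z$. Define $\mathbb P_0$ in the same way, except that every $y$ is an independent uniform sign. We bound $\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)$ by the chain rule.

**Step 2: Observational Data.** Condition on the lists and on all logged actions and intermediate states. These have the same law under $\mathbb P_\xi$ and $\mathbb P_0$. By (3.2), the episodes with a main action contribute nothing to the divergence.

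Assign each remaining episode and each list entry to its cell $(i,j,u)$. Let $\lambda=n/(DJU)\le d^{-2/R}$. The number $N$ of items in a given cell is a sum of independent Bernoulli variables. Since $K\le n/d$, its mean is
$$\frac n{2DJU}+\frac K{JU}\le\lambda .$$
Hence $\mathbb E\binom Ns\le\lambda^s/s!$ for every $s$.

Under our conditioning, the entries $Z_{iju}$ are independent, and so are the outcomes of different cells. The conditional mass function of $Z_{iju}$ is proportional to a product of $N$ affine functions of $z$, one for each bit observed in the cell.

Within a cell, expand the density of the outcomes relative to uniform signs as $\sum_Sc_S\prod_{l\in S}y_l$. The coefficient $c_S$ is the conditional expectation of the product of the means (3.2) over $l\in S$. Therefore
$$|c_S|\le t^{|S|},\qquad\text{where }t=\varepsilon C_0^R/2\le1/(56\sqrt U).$$
Consider $S=\{l\}$. If $\sigma_l=0$, then $c_S=0$. If $\sigma_l=1$, let $x$ be the $j$-th coordinate of the side action in that episode. Then $c_S$ is proportional to $\sum_zf(x,z)p(x,z)q(z)$, where $q$ is the product of the other $N-1$ affine functions. By Lemma 3.1, this vanishes unless $N\ge R$.

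The chi-squared divergence of the cell is thus
$$\sum_{S\ne\emptyset}c_S^2\le Nt^2\mathbf 1\{N\ge R\}+\sum_{s\ge2}\binom Nst^{2s}.$$
Since $N\mathbf 1\{N\ge R\}\le R\binom NR$, its expectation is at most $t^2\lambda^R+t^4$. The KL divergence is at most the chi-squared divergence and adds over cells. The observational data therefore contribute at most
$$DJU(t^2\lambda^R+t^4)\le\frac1{3000}\Bigl(\frac{DJ}{d^2}+\frac{(DJ)^2}n\Bigr)\le\frac1{1500}.$$

**Step 3: Regret.** Given the past and the intermediate state, an online outcome has mean $\sigma\xi\varepsilon/4$. The online episodes contribute at most $K\varepsilon^2/16\le1/3000$, because $K\le n/(dJ)\le U$. Applying Pinsker's inequality to both signs gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

The value of $a_+$ minus that of $a_-$ is $\xi\varepsilon/16$, and a side action loses at least $1/2$. Let $E$ be the event that $a_+$ is the first action in at most $K/2$ episodes. The expected regret, averaged over $(\xi,Z)$, is at least
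$$\frac{K\varepsilon}{32}\cdot\frac{\mathbb P_+(E)+\mathbb P_-(E^c)}2\ge\frac{K\varepsilon}{128}.$$
Fix an instance that attains this bound. Since $U\le2nd^{2/R}/(DJ)$ and $R\asymp\sqrt{\log d}$, we have $\varepsilon\ge e^{-C\sqrt{\log d}}\sqrt{dJ/n}$. This proves (3.3).

**Step 4: Information Gain.** On this instance, let $\mathcal R$ be the expected regret and let $K'$ count the episodes that begin with a side action. Then $\mathbb EK'\le2\mathcal R$.

By $\log\det(I+X)\le\mathrm{tr}X$, each log-determinant ratio in $\Delta$ is at most the sum of the online leverages divided by $n$. By §A.1, this is at most $(8K+2dK')/n$. Jensen's inequality gives
$$\mathbb E[\Delta]\sqrt{d^3H^3T}\le C\Bigl(\frac{dK}{\sqrt n}+\sqrt{\frac{d^3K}n\cdot\mathcal R}\Bigr)\le C\Bigl(\frac{dK}{\sqrt n}+\mathcal R\Bigr),$$
where the last step uses $n\ge d^4$. Multiplying by $\sqrt{J/d}\le1$ and applying (3.3) proves (3.4). The claim for $\Delta^\phi$ follows from (2.1). ∎

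### A.3 Proof of Theorem 4.2

**Confidence Sets.** For given parameters, the two regressions aim at
$$\omega^\circ_{1,h}=\sum_{s'}\mu_h(s')V_{h+1}(s'),\qquad\omega^\circ_{2,h}=\theta_h+\sum_m\bar\mu_h(m)V_{h+1/2}(m).$$
Both have norm at most $2H\sqrt d$. The normal equations give
$$\hat\Lambda^k_{c,h}(\hat\omega_{c,h}-\omega^\circ_{c,h})=S_{\rm off}+S_{\rm on}-\omega^\circ_{c,h}.$$
Here $S_{\rm off}$ and $S_{\rm on}$ sum the weighted features times the residuals at $\omega^\circ_{c,h}$, over the observational and online data, respectively.

The response in each regression depends on a single $d$-dimensional parameter. Cover its range at resolution $1/(\kappa(n+K))$ by $e^{Cd\iota}$ points. Passing to this net changes each sum by at most $2$ in Euclidean norm.

The residuals are conditionally centered in both online sums and in the observational sum of the second regression. In part (b), the same holds for the observational sum of the first regression, by the definition of $\phi_h$. Lemma C.2 and a union bound control each of these sums by $CH\sqrt{d\iota}$ in the $(\hat\Lambda^k_{c,h})^{-1}$-norm.

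In part (a), apply Proposition 4.1 to the functions $V_{h+1}/H$ in the net. On its event, $v^\top\hat\Lambda^k_{1,h}v\le1$ implies $v^\top\Sigma_{1,h}v\le4\kappa/n$. The remaining sum therefore has norm at most $C\kappa^{3/2}\iota H\sqrt{\ell J_*}$.

Combining these bounds with Lemma C.1, we find that, with probability at least $1-10H\zeta$,
$$\|\hat\omega_{c,h}-\omega^\circ_{c,h}\|_{\hat\Lambda^k_{c,h}}\le\beta\qquad\text{and}\qquad\hat\Lambda^k_{c,h}\succeq\Lambda^k_{c,h}/A\tag{A.1}$$
for all $c,h,k$ and all parameters. Here $A=4\kappa$ in part (a). In part (b), $A=C\iota$, and $\Lambda^k_{1,h}$ is the matrix that defines $\Delta^\phi$.

**Regret.** Whether (A.1) holds for a given $k$ is determined before episode $k$. If it does, the parameters of the optimal value functions are feasible, so the selected parameters satisfy $V_1(s_1^k)\ge V_1^*(s_1^k)$. They also satisfy
$$Q_h\le\gamma_h^\top\omega^\circ_{2,h}+2\beta\|\gamma_h\|_{(\hat\Lambda^k_{2,h})^{-1}},\qquad V_{h+1/2}\le\psi_h^\top\omega^\circ_{1,h}+2\beta\|\psi_h\|_{(\hat\Lambda^k_{1,h})^{-1}}.$$
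Clipping preserves these inequalities because their right-hand sides are nonnegative.

In the online setting, $\gamma_h^\top\omega^\circ_{2,h}$ and $\psi_h^\top\omega^\circ_{1,h}$ are the conditional means of $r_h+V_{h+1/2}(m_h)$ and $V_{h+1}(s_{h+1})$. We telescope along each episode, and charge $H$ to an episode when (A.1) fails. This gives
$$\mathbb E[\mathrm{Regret}(T)]\le2\beta\sqrt A\ \mathbb E\sum_{h,c,k}\|x^k_{c,h}\|_{(\Lambda^k_{c,h})^{-1}}+10HT\zeta .$$
The matrix determinant lemma and the inequality $u\le2\log(1+u)$ on $[0,1]$ yield
$$\sum_k\|x^k_{c,h}\|^2_{(\Lambda^k_{c,h})^{-1}}\le2\log\bigl(\det\Lambda^{K+1}_{c,h}/\det\Lambda^1_{c,h}\bigr).$$
By the Cauchy–Schwarz inequality, the expected regret is at most $2\beta H\sqrt{2AKd}\,\mathbb E[\Delta]+1/n$, with $\Delta^\phi$ in place of $\Delta$ in part (b). Substituting $\beta$ and $A$ proves both parts. ∎

## B Proof of Auxiliary Result

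### B.1 Proof of Lemma 3.1

List $\mathcal X$ as $z_0<\dots<z_{R-1}$, and put $\delta(z_r)=(-1)^r\binom{R-1}r$. These are the coefficients of a finite difference of order $R-1$. Hence $\sum_z\delta(z)q(z)=0$ whenever $\deg q\le R-2$.

Let $\Pi(z)=\prod_{x\in\mathcal X}p(x,z)$. Let $L$ be the polynomial of degree at most $R-1$ that equals $\Pi/\delta$ on $\mathcal X$. Partial fractions give
$$\frac{L(z)}{\Pi(z)}=\sum_{x\in\mathcal X}\frac{c(x)}{p(x,z)},\qquad c(x)=\frac{L(-1/2-x)}{\prod_{x'\ne x}(x'-x)}.$$
Define $f(x,z)=R\,c(x)\delta(z)/p(x,z)$. Its average over $x$ is $\delta(z)L(z)/\Pi(z)=1$, which is the first property. The second holds because $p(x,z)f(x,z)=R\,c(x)\delta(z)$.

It remains to bound $f$. For every $r$,
$$\prod_{r'\ne r}|z_{r'}-z_r|=\frac{r!\,(R-1-r)!}{(4(R-1))^{R-1}}\ge(8e)^{-(R-1)}.$$
We have $|L|\le1$ on $\mathcal X$, and $-1/2-x$ is within distance one of every point of $\mathcal X$. Lagrange interpolation then gives $|L(-1/2-x)|\le R(8e)^{R-1}$. Since $p\ge1/4$ and $|\delta|\le2^{R-1}$, we conclude that $|f|\le4R^22^{R-1}(8e)^{2(R-1)}\le C_0^R$. ∎

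### B.2 Proof of Proposition 4.1

Write $P_{s,a}F=\sum_m\breve P(m|s,a)F(m)$. The symbol $\mathbb E_\nu$ averages over a fresh observational draw $(s,w,a)$ with the blocks held fixed.

**Step 1: Each Block Is Unbiased.** By Lemma C.1, all blocks satisfy $\Gamma_t\succeq B\Sigma_2/2$ with probability at least $1-\zeta$. We condition on this event, which depends only on the state-action pairs. The blocks remain independent and identically distributed. Given the state-action pairs, the intermediate states remain independent with laws $\gamma_j^\top\bar\mu$.

Coverage gives $\sum_j\alpha_j\gamma_j=\gamma(s,\bar a)$ and $\sum_j\alpha_j^2\le2\ell/B$, and likewise for $\alpha^0$ with $a_0$ in place of $\bar a$. It follows that $|G_t|\le3\kappa\ell$. The assumption on $n$ then ensures $|\eta G_t|\le1/2$.

Given the earlier blocks and the state-action pairs of block $t$, the mean of $G_t(F)$ is
$$g_t(F)=P_{s,\bar a}(b_tF)-P_{s,a_0}F=P_{s,\bar a}\bigl((b_t-b^*)F\bigr),$$
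where $b^*=\breve P(\cdot|s,a_0)/\breve P(\cdot|s,\bar a)\in[1/\kappa,\kappa]$.

**Step 2: Second Moment.** Given the earlier blocks, the second moment of $G_t(F)$ is at most
$$M(s,\bar a,v)=\kappa^2P_{s,\bar a}(v^\top\psi)^2+2\,\mathbb E_{\rm block}\sum_j\bigl(\kappa^2\alpha_j^2+(\alpha_j^0)^2\bigr)\bigl(v^\top\psi(m_j)\bigr)^2 .$$
We claim that
$$\mathbb E_\nu M\le C\kappa^2\qquad\text{whenever }v^\top\Sigma_1v\le4.\tag{B.1}$$
By (4.1), we have $\|\breve P(\cdot|s,a)-\breve P(\cdot|s,\bar a)\|_1\le1/n$. The first term of $M$ thus has mean at most $\kappa^2(4+\ell/n)$.

For the second term, (4.1), coverage, and positivity give
$$\mathbb E_\nu[\gamma(s,\bar a)\gamma(s,\bar a)^\top]\preceq4\Sigma_2,\qquad\mathbb E_\nu[\gamma(s,a_0)\gamma(s,a_0)^\top]\preceq\kappa\Sigma_2 .$$
Also, $\gamma_j^\top\Gamma_t^+\Sigma_2\Gamma_t^+\gamma_j\le4\ell/B^2$. Hence $\mathbb E_\nu[\kappa^2\alpha_j^2+(\alpha_j^0)^2]\le20\kappa^2\ell/B^2$.

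Finally, $\mathbb E_{\rm block}\sum_j(v^\top\psi(m_j))^2\le8B$, since our conditioning at most doubles the expectation. As $B\ge\ell$, (B.1) follows.

**Step 3: Two Supermartingales.** The choice of $b_t$ ensures $(b_t-b^*)\bar F_t\le0$ pointwise. Hence, for each $(s,\bar a)$, the average of $W_t(F)$ over $w\sim\tilde P(\cdot|s)$ and $\mathcal N$ is a nonnegative supermartingale that starts at one.

Let $\mathbb E_\perp$ average over the observational law of $(s,\bar a)$, with $w\sim\tilde P(\cdot|s)$ drawn independently of $\bar a$ given $s$. By Markov's inequality, with probability at least $1-\zeta$, we have $\mathbb E_\perp W_N\le|\mathcal N|/\zeta$ for all $(v,\omega)\in\mathcal N$. The Donsker–Varadhan inequality then gives
$$\mathbb E_\nu\log W_N\le I(w;\bar a|s)+\log(|\mathcal N|/\zeta).\tag{B.2}$$
The representative $\bar a$ is a function of $(s,a)$ with at most $(3n)^d$ values for each $s$. Thus $I(w;\bar a|s)\le\min\{J,\ d\log(3n)\}$.

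Next, $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. For each $(s,\bar a,F)$, the process
$$W_t^{-1}\exp\Bigl(\eta\sum_{\tau\le t}g_\tau-2t\eta^2M\Bigr)$$
is therefore a supermartingale that starts at one. Apply Markov's inequality to its $\mathbb E_\nu$-average, take a union bound over $\mathcal N$, and use Jensen's inequality. With probability at least $1-\zeta$, for all $(v,\omega)\in\mathcal N$,
$$\mathbb E_\nu\Bigl[\eta\sum_tg_t-2N\eta^2M-\log W_N\Bigr]\le\log(|\mathcal N|/\zeta).\tag{B.3}$$

The quantity $P_{s,a_0}F$ does not involve the logged action, and $F$ averages to zero over $w$ given $s$. Hence $\mathbb E_\nu P_{s,a_0}F=0$. Adding (B.2) and (B.3) and using (B.1), we obtain
$$\mathbb E_\nu P_{s,\bar a}(bF)\le\frac{C\iota J_*}{\eta N}+C\kappa^2\eta\le C\kappa\iota\sqrt{\ell J_*/n}\tag{B.4}$$
for all $(v,\omega)\in\mathcal N$ with $v^\top\Sigma_1v\le4$.

**Step 4: Reserved Episodes.** Take $V\in\mathcal V$ and $v_*$ with $v_*^\top\Sigma_1v_*\le1$. Coverage gives $|v_*^\top\psi|\le\sqrt\ell$, and we have $0\le\rho^\top\omega_V\le1$. Let $(v,\omega)\in\mathcal N$ approximate $(v_*,\omega_V)$. Then $v^\top\Sigma_1v\le4$, and replacing $v_*$ by $v$ changes the sum in the proposition by at most $\kappa$.

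Given the blocks, the terms $b_i\,v^\top\psi_i\,(V(s_i')-\psi_i^\top\omega_V)$ are independent and identically distributed. They are bounded by $\kappa\sqrt\ell$ and have second moment at most $4\kappa^2$.

In the frontdoor model, $m$ is independent of $w$ given $(s,a)$, and $\mathbb E[V(s')|s,w,a,m]=\rho^\top\omega_V$. The mean of each term is therefore $\mathbb E_\nu P_{s,a}(bF)$, with $F$ formed from $(v,\omega_V)$. Replacing $a$ by $\bar a$ and $\omega_V$ by $\omega$ changes this mean by at most $3\kappa\sqrt\ell/n$, after which (B.4) applies.

By Bernstein's inequality and a union bound over $\mathcal V\times\mathcal N$, every such sum exceeds its mean by at most $C\kappa(\sqrt{nd\iota}+\sqrt\ell\,d\iota)$, with probability at least $1-\zeta$. This is within the claimed bound because $\ell\ge d$ and $n\ge d^2$.

Finally, $b_i\ge1/\kappa$ and Lemma C.1 give $\sum_ib_i\psi_i\psi_i^\top\succeq n\Sigma_1/(4\kappa)$ with probability at least $1-\zeta$. The five failure probabilities add up to $5\zeta$. ∎

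## C Auxiliary Lemma

**Lemma C.1 (Matrix Chernoff Bound; Tropp, 2012).** Let $X_i$ be independent positive semidefinite $d\times d$ matrices, and let $M=\sum_i\mathbb EX_i$. If $X_i\preceq M/L$ for all $i$, then $M/2\preceq\sum_iX_i\preceq2M$ with probability at least $1-2de^{-L/8}$.

For independent and identically distributed $x_1,\dots,x_n$ with $\|x_i\|\le1$, we may add $\lceil8\log(2d/\zeta)\rceil$ copies of $I$ as deterministic summands. It follows that $I+\sum_ix_ix_i^\top$ and $I+n\mathbb E[x_1x_1^\top]$ are within a factor $C\log(2d/\zeta)$ of each other with probability at least $1-\zeta$.

**Lemma C.2 (Self-Normalized Bound; Abbasi-Yadkori et al., 2011).** Let $x_\tau\in\mathbb R^d$ be predictable with $\|x_\tau\|\le1$, and let $e_\tau$ be martingale differences with $|e_\tau|\le b$. Set $\Lambda_t=I+\sum_{\tau\le t}x_\tau x_\tau^\top$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
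$$\Bigl\|\sum_{\tau\le t}x_\tau e_\tau\Bigr\|^2_{\Lambda_t^{-1}}\le b^2\bigl(d\log(1+t)+2\log(1/\delta)\bigr)\qquad\text{for all }t.$$
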